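# ALSO-X# and the CVaR Gap: Approximation Guarantees for Distributionally Robust Chance Constrained Programs under Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO-X#, the bilevel method of Jiang and Xie for distributionally robust chance constrained programs (DRCCPs), is never worse than the conditional value-at-risk (CVaR) approximation. Its authors asked for approximation guarantees. We bound the *share* of the CVaR optimality gap that ALSO-X# leaves open, under a type ∞-Wasserstein ambiguity set with a log-concave reference density. For a single DRCCP with a convex deterministic set and a nondegenerate CVaR approximation, the share is at most six times the local increase of the logarithm of a monotone index. This bound does not involve the dimension, and it telescopes over risk levels. Suppose further that the log-density decays at most polynomially, the constraint data stay away from zero, and the optimal cost is at most polylogarithmic in $1/\varepsilon$. Then the worst shares in the $\ln(1/\varepsilon)$ successive $e$-fold ranges of risk above $\varepsilon$ sum to $O(\ln\ln(1/\varepsilon))$, and this rate is attained. Consequently, at all but a vanishing fraction of risk levels on a logarithmic scale, ALSO-X# loses a factor $1+o(1)$ in risk, while the CVaR approximation loses $e-o(1)$. We prove counterparts for nonconvex deterministic sets, on average over the right-hand side, and for joint DRCCPs with purchasable capacities, after row scaling. For single DRCCPs, the guarantee on the risk factor extends to large samples and to type $q$-Wasserstein ambiguity sets.

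## 1 Introduction

The object of this paper is the DRCCP

$$
v^*=\inf_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\{a_i(x)^\top\tilde\xi\le b_i(x),\ \forall i\in[I]\}\ge1-\varepsilon\Big\}.\tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$ is the deterministic set, the maps $a_i:\mathbb R^n\to\mathbb R^m$ and $b_i:\mathbb R^n\to\mathbb R$ are affine, and $\varepsilon\in(0,1)$. The problem is *single* if $I=1$ and *joint* otherwise.

For a budget $t$, ALSO-X# [11] minimizes a CVaR loss over the decisions that cost at most $t$. It then searches for the smallest budget whose minimizer satisfies the chance constraint. Its value lies between $v^*$ and the value of the CVaR approximation. We ask where in this interval it lies.

### 1.1 Wasserstein Ambiguity Set and Assumptions

The set $\mathcal P$ is the type $q$-Wasserstein ball of radius $\theta\ge0$, for a norm $\|\cdot\|$ on $\mathbb R^m$, around the distribution of a reference vector $\tilde\zeta$. We take $q=\infty$ until Section 6.2. By [10, Proposition 8], a decision $x$ is then feasible if and only if $\mathbb P\{Z_x\le0\}\ge1-\varepsilon$, where

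$$
Z_x=\max_{i\in[I]}\big\{\theta\|a_i(x)\|_*+a_i(x)^\top\tilde\zeta-b_i(x)\big\}.
$$

Regular chance constrained programs are the case $\theta=0$. The standing assumptions are:

- **A1.** The vector $\tilde\zeta$ has a log-concave density $f$.
- **A2.** The set $\mathcal X$ is nonempty, and $\mathcal X_t=\{x\in\mathcal X:c^\top x\le t\}$ is compact for every $t$.

The next assumption is used only for asymptotic rates, and only where stated.

- **A3.** There are $K>0$ and $p\ge1$ such that $f(\zeta)\ge\exp(-K(1+|\zeta|^p))$ for all $\zeta$.

It holds for Gaussian, Laplace and logistic vectors, and for every log-concave vector with independent nondegenerate Gaussian noise added. We assume neither symmetry nor independence of the coordinates.

### 1.2 Relevant Literature

The CVaR approximation is due to Nemirovski and Shapiro [14]. ALSO-X was introduced in [1] and analyzed in [10], which proves the tight ratio $\lfloor N\varepsilon\rfloor+1$ for covering problems with $N$ equiprobable scenarios. Jiang and Xie [11] introduced ALSO-X#. They showed that it is at least as good as the CVaR approximation, and that it is exact in several families where the constraint depends on $x$ through a single linear form. Their conclusion raises the question of approximation guarantees. Further comparisons and refinements appear in [4, 6, 17].

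The closest quantitative results concern small $\varepsilon$. Blanchet, Jorritsma and Zwart [2] and Deo and Murthy [7] show that, for light tails satisfying regular variation conditions, the CVaR value divided by $v^*$ tends to one. Deo and Murthy also give a line search that is asymptotically optimal for heavy tails. In the light-tailed case these first-order results cannot separate ALSO-X# from the CVaR approximation, since both values have the same leading term. We work at the scale of the gap itself.

For a fixed log-concave loss, the constant $e$ relating VaR and CVaR is classical. It is a form of Grünbaum's inequality [9], and it is the threshold value of the PELVE index of Li and Wang [13]. Single chance constraints are convex for symmetric log-concave distributions and $\varepsilon\le1/2$ [12], but this does not describe the output of ALSO-X#. Row scaling for joint CVaR approximations comes from [5, 19].

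### 1.3 Contributions

Let $\rho\in[0,1]$ be the optimality gap of ALSO-X# divided by that of the CVaR approximation, and let $u=\ln(1/\varepsilon)$.

(i) For single DRCCPs whose CVaR approximation has positive Lagrange multipliers and optimal solutions with $a_1(x)\ne0$, we find a nondecreasing index $\Lambda$ such that $\rho(u)\le6\ln(\Lambda(u+2)/\Lambda(u-2))$. The bound covers bisection and every tie-breaking rule (Theorem 1).

(ii) For convex $\mathcal X$, under A3 and the growth conditions of Corollary 1, the average of $\rho$ over $[1,U]$ is $O(\ln U/U)$. This rate is attained, and $\rho(u)$ need not tend to zero at every level (Proposition 1).

(iii) For nonconvex $\mathcal X$, the share can be close to one at all levels $u\ge2$ (Example 1). A telescoping bound nevertheless holds once both gaps are integrated over the right-hand side (Theorem 2).

(iv) A telescoping bound also holds for joint DRCCPs with any number of rows, provided capacities can be bought at linear cost and the rows are optimally scaled (Theorem 3).

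(v) For single DRCCPs, we extend the guarantee on the risk factor to empirical references with large samples (Proposition 2). In the setting of Corollary 1, we also extend it to every finite $q$, uniformly in the radius (Theorem 4).

**Organization.** Section 2 sets up the comparison. Sections 3, 4 and 5 treat convex, nonconvex and joint problems. Section 6 contains the extensions, and Section 7 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual norm, $z_+=\max\{z,0\}$, and $t_0=\min_{x\in\mathcal X}c^\top x$. We call $u=\ln(1/\varepsilon)$ the *level*. Constants denoted by $K$ or hidden in $O(\cdot)$ depend only on the instance and may change between occurrences. Integrals of functions not known to be measurable are upper integrals.

## 2 ALSO-X# and the CVaR Gap

### 2.1 Accepted and Rejected Budgets

With $\varepsilon=e^{-u}$, define

$$
Q_x(u)=\mathrm{VaR}_{1-\varepsilon}(Z_x),\qquad C_x(u)=\min_\beta\big\{\beta+\varepsilon^{-1}\mathbb E(Z_x-\beta)_+\big\},\qquad \sigma_x(u)=C_x(u)-Q_x(u).
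$$

The smallest minimizing $\beta$ is $Q_x(u)$ [16], and $C_x(u)$ is convex and continuous in $x$. The values of the DRCCP and of its CVaR approximation are

$$
v^*(u)=\inf_{x\in\mathcal X}\{c^\top x:Q_x(u)\le0\},\qquad \tau(u)=\inf_{x\in\mathcal X}\{c^\top x:C_x(u)\le0\}.
$$

The lower-level problem of ALSO-X# is

$$
\min_{x\in\mathcal X_t,\ \beta\le0}\ \varepsilon\beta+\mathbb E(Z_x-\beta)_+ .\tag{2}
$$

Call $t$ *accepted* if (2) has an optimal solution and all its optimal solutions are feasible for (1). Otherwise call $t$ *rejected*. Acceptance need not be monotone in $t$, so we define two values:

$$
v^\#(u)=\inf\{t:t\text{ is accepted}\},\qquad \bar v(u)=\sup\{t:t\text{ is rejected}\}.
$$

The first is the bilevel value under the least favorable tie-breaking. The second controls bisection. Started from a lower bound on $v^*(u)$ and the upper bound $\tau(u)$, bisection returns a feasible decision of cost at most $\bar v(u)$ plus its stopping tolerance.

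The next lemma is the argument of [11, Theorem 2]. It holds for every integrable reference distribution.

**Lemma 1.** *If some minimizer of $C_x(u)$ over $\mathcal X_t$ is feasible for (1), then $t$ is accepted.*

*Proof.* For such a minimizer $\hat x$, the pair $(\hat x,Q_{\hat x}(u))$ is feasible for (2) and optimal even without the constraint $\beta\le0$. Every optimal pair $(x,\beta)$ of (2) is therefore optimal without that constraint. Hence $Q_x(u)\le\beta\le0$. □

It follows that $v^*\le v^\#\le\bar v\le\tau$. When $\tau(u)<\infty$, the *residual share* is

$$
\rho(u)=\frac{\bar v(u)-v^*(u)}{\tau(u)-v^*(u)}\in[0,1],\qquad 0/0:=0.
$$

### 2.2 VaR and CVaR as Functions of the Level

Except in Section 5, we take $I=1$ and drop the row index. The following facts are classical.

**Lemma 2.** *The functions $Q_x$ and $C_x$ are concave and nondecreasing, and $C_x'=\sigma_x$. Thus $\sigma_x$ is nonincreasing, and*

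$$
C_x(u')\le C_x(u)+\sigma_x(u)(u'-u)\qquad\text{for all }u,u'>0.\tag{3}
$$

*Moreover, $\sigma_x>0$ if $a(x)\ne0$. For $u>1$,*

$$
C_x(u-1)\le Q_x(u),\qquad\text{and hence}\qquad\tau(u-1)\le v^*(u).\tag{4}
$$

*Proof.* If $a(x)=0$, then $Z_x$ is constant. Otherwise $Z_x$ has a log-concave density, so $z\mapsto-\ln\mathbb P\{Z_x>z\}$ is convex [15]. Its inverse $Q_x$ is concave and strictly increasing. The claims on $C_x$ and $\sigma_x$ follow from

$$
C_x(u)=\int_0^\infty Q_x(u+s)e^{-s}ds=e^u\int_u^\infty Q_x(s)e^{-s}ds .
$$

Taking $u'=u-1$ in (3) gives (4). □

For a unit vector $a$, let $Q_a,C_a,\sigma_a$ denote the same functions for the loss $a^\top\tilde\zeta$.

**Lemma 3.** *There is a $K$ such that, for all unit vectors $a$, all $u\ge1$ and all $s\ge0$:*

*(i) $Q_a(u+s)-Q_a(u)\le Ks$, $\ \sigma_a(u)\le K$, and $|C_a(u)|\le Ku$;*

*(ii) under A3, $Q_a(u)\ge u^{1/p}/K-K$ and $\sigma_a(u)\ge u^{1-p}/K$.*

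*Proof.* See Appendix A.1. □

## 3 Guarantees: Single DRCCPs with a Convex Deterministic Set

### 3.1 A Monotone Index

Convexity enters only through Lagrange multipliers. Let $J\subseteq[1,\infty)$ be an interval of levels.

- **A4.** For every $u\in J$, the CVaR approximation has an optimal solution $x_u$ with $a(x_u)\neq0$, and there is a $\lambda_u>0$ such that

$$
c^\top x+\lambda_uC_x(u)\ge\tau(u)\qquad\text{for all }x\in\mathcal X.\tag{5}
$$

For convex $\mathcal X$, such a multiplier exists whenever the CVaR approximation is strictly feasible and $\tau(u)>t_0$. For VaR minimization over an arbitrary compact set, written in epigraph form, (5) holds with $\lambda_u=1$.

Fix any selection of pairs $(x_u,\lambda_u)$. Taking $x=x_u$ in (5) shows that $C_{x_u}(u)=0$. Define

$$
\sigma_u=\sigma_{x_u}(u),\qquad\Lambda(u)=\lambda_u/\sigma_u .
$$

The index $\Lambda$ is the shadow price of the CVaR constraint divided by the mean excess loss at the CVaR solution.

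**Lemma 4.** *Under A4, for $u<u'$ in $J$,*

$$
\Lambda(u)\,\sigma_u\sigma_{u'}\ \le\ \frac{\tau(u')-\tau(u)}{u'-u}\ \le\ \Lambda(u')\,\sigma_u\sigma_{u'}.\tag{6}
$$

*In particular, $\Lambda$ is nondecreasing and $\tau$ is continuous on $J$.*

*Proof.* We use the usual exchange argument of comparative statics. Apply (5) at level $u$ to $x_{u'}$, and at level $u'$ to $x_u$. Together with (3), this gives

$$
\lambda_u\sigma_{u'}(u'-u)\le-\lambda_uC_{x_{u'}}(u)\le\tau(u')-\tau(u)\le\lambda_{u'}C_{x_u}(u')\le\lambda_{u'}\sigma_u(u'-u),
$$

which is (6). On a compact subinterval of $J$, the index $\Lambda$ is bounded by monotonicity, and $\sigma_u$ is bounded by A2 and Lemma 3(i). So $\tau$ is Lipschitz there. □

### 3.2 ALSO-X# Loses Only Where the Index Grows

A rejected budget produces a decision whose CVaR grows unusually slowly with the level. We show that such a decision forces $\Lambda$ to increase.

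**Theorem 1.** *Suppose that A4 holds and $[u-2,u+2]\subseteq J$. Let $R=\Lambda(u+2)/\Lambda(u-2)$ and $\delta=\min\{1,2\ln R\}$. Then*

$$
\tau(u-1)\le v^*(u)\le\bar v(u)\le\tau(u-1+\delta)\le v^*(u+\delta)\tag{7}
$$

*and*

$$
\rho(u)\le6\ln R.\tag{8}
$$

*Consequently, for integers $k_0\le k_1$ with $[k_0-2,k_1+3]\subseteq J$,*

$$
\sum_{k=k_0}^{k_1}\ \sup_{u\in[k,k+1]}\rho(u)\ \le\ 30\ln\frac{\Lambda(k_1+3)}{\Lambda(k_0-2)}.\tag{9}
$$

*Proof.* Let $t>\tau(u-1)$ be rejected. By Lemma 1, $t<\tau(u)$. By continuity, $t=\tau(w)$ for some $w=u-1+\ell$ with $\ell\in(0,1)$.

**Step I: a decision with a slowly growing CVaR.** Let $\hat x$ minimize $C_x(u)$ over $\mathcal X_t$. It is infeasible by Lemma 1, so $\sigma_{\hat x}(u)<C_{\hat x}(u)$. Since $x_w\in\mathcal X_t$, inequality (3) gives

$$
C_{\hat x}(u)\le C_{x_w}(u)\le(1-\ell)\sigma_w .
$$

Put $w'=w+2=u+1+\ell$. By (3) again,

$$
C_{\hat x}(w')\le C_{\hat x}(u)+(1+\ell)\sigma_{\hat x}(u)\le(2+\ell)(1-\ell)\sigma_w\le(2-\ell)\sigma_w .
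$$

**Step II: the index increases.** Use the lower bound in (6), and then apply (5) at level $w'$ to $\hat x$:

$$
2\lambda_w\sigma_{w'}\le\tau(w')-\tau(w)\le\tau(w')-c^\top\hat x\le\lambda_{w'}C_{\hat x}(w').\tag{10}
$$

With Step I, this yields $\Lambda(w)/\Lambda(w')\le1-\ell/2$. Hence

$$
\ell\le2(1-1/R)\le2\ln R .
$$

So every rejected budget is at most $\tau(u-1+\delta)$. The outer inequalities in (7) follow from (4).

**Step III: from levels to costs.** By (6),

$$
\frac{t-\tau(u-1)}{\tau(u)-\tau(u-1)}\le R\,\ell\,\frac{\sigma_w}{\sigma_u}.
$$

Since $w-(u-2)\ge1$, inequality (6) also gives

$$
\Lambda(u-2)\sigma_{u-2}\sigma_w\le\tau(w)-\tau(u-2)\le\tau(u)-\tau(u-2)\le2\Lambda(u)\sigma_{u-2}\sigma_u .
$$

Thus $\sigma_w/\sigma_u\le2R$, and the ratio above is at most $\kappa:=\min\{1,4R^2\ln R\}$. Taking the supremum over rejected $t$ and using (4),

$$
\tau(u)-\bar v(u)\ge(1-\kappa)\big(\tau(u)-\tau(u-1)\big)\ge(1-\kappa)\big(\tau(u)-v^*(u)\big).
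$$

Therefore $\rho(u)\le\kappa$. If $R\le1.2$, then $4R^2<6$. If $R>1.2$, then $6\ln R>1$. This proves (8).

Finally, $R\le\Lambda(k+3)/\Lambda(k-2)$ for $u\in[k,k+1]$. Each unit interval lies in at most five of the intervals $[k-2,k+3]$, which gives (9). □

Two remarks on Theorem 1 are in order.

(i) For convex $\mathcal X$, the number $R$ comes from the primal and dual solutions of two convex programs. No knowledge of $v^*$ is needed.

(ii) Chain (7) says that ALSO-X# at risk $\varepsilon$ costs no more than the exact optimum at risk $e^{-\delta}\varepsilon$. It also says that the CVaR approximation at risk $e^{1-\delta}\varepsilon$ already costs as much as the exact optimum at risk $\varepsilon$. Where $\delta$ is small, the first method loses almost nothing in risk, and the second loses almost the full factor $e$.

The next result needs no assumption on the solution path.

**Corollary 1.** *Suppose that $\mathcal X$ is convex, A3 holds, $\inf_{x\in\mathcal X}(|a(x)|+|b(x)|)>0$, and $v^*(u)\le u^K$ for some $K$ and all large $u$. Then*

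$$
\sum_{k=1}^{U}\ \sup_{u\in[k,k+1]}\rho(u)=O(\ln U).
$$

*Moreover, for each $\delta\in(0,1]$, both (7) and $\rho(u)\le\delta$ hold throughout all but $O(\delta^{-1}\ln U)$ of these $U$ intervals.*

*Proof.* By (4), $\tau$ is finite and grows at most polynomially. If $\tau\equiv t_0$, all the values coincide and there is nothing to prove. Otherwise $\tau>t_0$ on some interval $J=[u_0,\infty)$.

Let $x$ be feasible for the CVaR approximation at level $u+1$. If $a(x)\ne0$, then $C_x(u)<0$ by Lemma 2. If $a(x)=0$, then $C_x(u)=-b(x)$ is nonzero and hence negative. So Slater's condition holds, and for $u\in J$ there is a multiplier $\lambda_u>0$.

The equality $C_{x_u}(u)=0$ and Lemma 3(i) give $|b(x_u)|\le Ku|a(x_u)|$. Hence $|a(x_u)|\ge1/(Ku)$, and A4 holds. Lemma 3(ii) gives $\sigma_u\ge u^{-p}/K$. By (6),

$$
\Lambda(u)\le\frac{\tau(u+1)-\tau(u)}{\sigma_u\sigma_{u+1}},
$$

which grows at most polynomially. Thus the numbers $\ln(\Lambda(k+3)/\Lambda(k-2))$ with $u_0+2\le k\le U$ sum to $O(\ln U)$. Both claims now follow from Theorem 1. □

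For example, the conditions on $a$, $b$ and $v^*$ hold for the constraint $x^\top\tilde\xi\le b$ with $b>0$, over any compact convex set containing the origin.

### 3.3 Tightness

Every continuous positive nondecreasing function occurs as an index, in an instance where its growth does cause a loss. Here and in Example 1, we take $\theta=0$ and a scalar $\tilde\zeta$ with density $\frac12e^{-|\zeta-\ln2|}$. For $u\ge\ln2$, its VaR is $u$ and its CVaR is $u+1$.

**Proposition 1.** *Let $\Lambda_0:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. There is a convex instance in three variables that satisfies A1–A4 with $J=[1,\infty)$ and $\Lambda=\Lambda_0$ on $J$, and such that*

$$
\rho(u)\ge\frac{v^\#(u)-v^*(u)}{\tau(u)-v^*(u)}\ge\frac{\Lambda_0(u)-\Lambda_0(u-1/2)}{\Lambda_0(u)+\Lambda_0(u-1/2)}\qquad(u\ge1).
$$

*Proof.* **Step I: the instance.** Define

$$
g(v)=\int_0^{v-1}\frac{dw}{\Lambda_0(w)},\qquad\psi(s)=\sup_{v\ge1}\{g(v)-sv\},\qquad y_0=\inf_{u\ge1}\frac{u}{\Lambda_0(u)}.
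$$

The function $g$ is concave, and $\psi$ is closed, convex and nonincreasing. Take the cost $y+z$, the uncertain constraint $s\tilde\zeta\le y$, and

$$
\mathcal X=\{(s,y,z):0\le s\le1/\Lambda_0(0),\ y\ge y_0,\ z\ge\psi(s)\}.
$$

Then $Q_x(u)=su-y$ and $C_x(u)=s(u+1)-y$. The convex function $\phi(s)=\psi(s)+s(u+1)$ has minimum $g(u+1)$, attained only at $s_u=g'(u+1)=1/\Lambda_0(u)$. Since $s_uu\ge y_0$, we obtain $\tau(u)=g(u+1)$, $\lambda_u=1$ and $\sigma_u=s_u$. In the same way, $v^*(u)=g(u)$.

**Step II: accepted budgets.** Let $t<\tau(u)$ be accepted, and let $x=(s,y,z)$ solve (2). Then $y\ge su$. Also $s>0$, because $\psi(0)\ge\tau(u)$.

The pair $(x,Q_x(u))$ solves (2). At this pair the convex objective is differentiable and its $\beta$-derivative vanishes. So the pair is optimal without the constraint $\beta\le0$, and $x$ minimizes $C_x(u)$ over $\mathcal X_t$. Consequently $y=t-\psi(s)$, and $s$ minimizes $\phi$ subject to $t-\psi(s)\ge y_0$.

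If $s<s_u$, then $s_u$ is admissible and strictly better. If $s>s_u$, then $y>y_0$, and a small move towards $s_u$ is admissible and strictly better. Hence $s=s_u$, and $t\ge\psi(s_u)+s_uu=\tau(u)-s_u$.

Thus $\tau(u)-v^\#(u)\le1/\Lambda_0(u)$. The claim follows because

$$
\tau(u)-v^*(u)=\int_{u-1}^u\frac{dw}{\Lambda_0(w)}\ge\frac1{2\Lambda_0(u-1/2)}+\frac1{2\Lambda_0(u)}.\qquad\square
$$

Proposition 1 has three consequences.

(i) If $\Lambda_0(k+1)/\Lambda_0(k)\le2$ for all $k$, then (9) is tight up to an absolute constant.

(ii) For $\Lambda_0(u)=1+u$, the hypotheses of Corollary 1 hold and $\rho(u)\ge1/(4u+3)$. So the rate $O(\ln U)$ cannot be improved.

(iii) Suppose $\Lambda_0$ doubles on each interval $[2^j-1/2,2^j]$, $j\ge1$, and is constant elsewhere. The hypotheses of Corollary 1 still hold, but $\rho(2^j)\ge1/3$ for all $j$. So exceptional levels cannot be excluded.

## 4 Guarantees: Single DRCCPs with an Arbitrary Deterministic Set

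Corollary 1 fails without convexity.

**Example 1.** Fix $\kappa\in(0,1)$ and put $\eta=\kappa/3$. Take decisions $(s,y,z)$, the cost $z$, the constraint $s\tilde\zeta\le y$, and

$$
\mathcal X=\{(1,z,z):z\ge0\}\cup\{(\eta,\eta(z-1+\kappa),z):z\ge0\}.
$$

For $u\ge2$, we have $v^*(u)=u$ and $\tau(u)=u+1$. Let $t\in[u,u+1-\kappa)$. On the first ray, the objective of (2) is at least $\varepsilon(u+1-t)>\varepsilon\kappa$. On the second ray, the choice $z=t$, $\beta=0$ gives $\eta e^{-(t-1+\kappa)}<\varepsilon\kappa$. So (2) selects the second ray, which has no feasible point of cost at most $t$. Hence $\rho(u)\ge1-\kappa$ for every $u\ge2$. ◇

This behavior cannot persist on average over right-hand sides. Replace $b(x)$ by $b(x)+r$, and write $v^*(u,r)$, $v^\#(u,r)$ and $\tau(u,r)$ for the resulting values. Fix a cap $T>t_0$, which can be read as the cost of a fallback decision. Define the total gaps

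$$
\Gamma^\#(u)=\int_{\mathbb R}\big(\min\{v^\#,T\}-\min\{v^*,T\}\big)dr,\qquad
\Gamma^{\mathrm{CVaR}}(u)=\int_{\mathbb R}\big(\min\{\tau,T\}-\min\{v^*,T\}\big)dr .
$$

For $t\ge t_0$, let $H_t(u)=\min_{x\in\mathcal X_t}C_x(u)$, computed at $r=0$. This function is concave and nondecreasing in $u$. Let $s_t(u)$ be its right derivative, and put $S(u)=\int_{t_0}^Ts_t(u)\,dt$. The function $S$ is finite and nonincreasing, and $1/S$ takes the place of $\Lambda$.

**Theorem 2.** *Let $\mathcal X$ be any set satisfying A2, for example a binary set. For every $u\ge2$ with $S(u-1)>0$,*

$$
\Gamma^\#(u)\le\Big(1-\frac{S(u)}{S(u-1)}\Big)\Gamma^{\mathrm{CVaR}}(u).
$$

*If A3 holds and $a(x)\ne0$ on $\mathcal X_{t_0}$, then*

$$
\sum_{k=2}^U\ \sup_{u\in[k,k+1]}\frac{\Gamma^\#(u)}{\Gamma^{\mathrm{CVaR}}(u)}\le2(p-1)\ln U+O(1).
$$

*Proof.* **Step I: a sufficient condition for acceptance.** Let $\hat x$ attain $H_t(u)$. By (3), $\sigma_{\hat x}(u)$ is a supergradient of $H_t$ at $u$, so $\sigma_{\hat x}(u)\ge s_t(u)$. By Lemma 1, the budget $t$ is accepted whenever $r\ge H_t(u)-s_t(u)$. Put

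$$
\hat v(r)=\inf\{t\ge t_0:r\ge H_t(u)-s_t(u)\}.
$$

This function is monotone, and $v^\#\le\hat v\le\tau$. Let $\hat\Gamma\ge\Gamma^\#(u)$ be the total gap with $\hat v$ in place of $v^\#$.

**Step II: integration over budgets.** If $v^*(u,r)<t<\hat v(r)$, then (4) gives $H_t(u-1)\le r<H_t(u)-s_t(u)$. By concavity, this range of $r$ has length at most $s_t(u-1)-s_t(u)$. Conversely, if $H_t(u)-s_t(u)\le r<H_t(u)$, then $\hat v(r)\le t\le\tau(u,r)$. Fubini's theorem on $(t_0,T)\times\mathbb R$ gives

$$
\hat\Gamma\le S(u-1)-S(u),\qquad\Gamma^{\mathrm{CVaR}}(u)-\hat\Gamma\ge S(u).
$$

These two inequalities imply the first claim.

**Step III: the rate.** By compactness, $|a(x)|$ is bounded away from zero on $\mathcal X_{t_1}$ for some $t_1\in(t_0,T)$. Let $t\in[t_0,t_1]$, and let $x$ attain $H_t(u+1)$. By (3) and Lemma 3(ii),

$$
s_t(u)\ge H_t(u+1)-H_t(u)\ge\sigma_x(u+1)\ge u^{1-p}/K .
$$

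Hence $S(u)\ge u^{1-p}/K$. The $k$th term of the sum is at most $\ln(S(k-1)/S(k+1))$. The sum is therefore at most $2\ln(S(1)/S(U+1))$. □

Unlike Theorem 1, this result concerns the bilevel value $v^\#$ and does not cover the output of bisection.

## 5 Guarantees: Joint DRCCPs with Purchasable Capacities

Let $\mathcal Y$ be any nonempty compact set, let $h\in\mathbb R^I$ be positive, and put $Z_i(y)=\theta\|a_i(y)\|_*+a_i(y)^\top\tilde\zeta-b_i(y)$. Consider

$$
v^*(u)=\inf_{y\in\mathcal Y,\ s\in\mathbb R^I}\big\{c^\top y+h^\top s:\ \mathbb P\{Z_i(y)\le s_i,\ \forall i\in[I]\}\ge1-e^{-u}\big\}.\tag{11}
$$

Here $y$ is a design, and $s_i$ is a capacity adjustment with unit price $h_i$. The rows may be dependent. Assumption A2 is not needed in this section.

Dividing row $i$ by $d_i>0$ leaves (11) unchanged but affects both approximations. Let $\tau_d$ and $\bar v_d$ be the resulting values, with the normalization $h^\top d=1$. In this section, set $\tau=\inf_d\tau_d$ and $\bar v=\inf_d\bar v_d$, and define $\rho$ as before. Thus ALSO-X# is measured against the best scaled CVaR approximation.

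The CVaR of a maximum need not be concave in $u$, so (3) is not available. The following auxiliary fact replaces (4). It comes from applying Grünbaum's inequality on each cell of a convex partition.

**Lemma 5.** *Let $Z\in\mathbb R^I$ be an affine image of $\tilde\zeta$ with $\mathbb P\{\max_iZ_i\ge0\}<\varepsilon/e$. Then $\mathrm{CVaR}_{1-\varepsilon}(\max_iZ_i/d_i)\le0$ for some positive vector $d$.*

*Proof.* See Appendix A.2. □

**Theorem 3.** *For problem (11), the function $D(u)=\tau(u)-\int_{u-1}^u\tau(w)\,dw$ is nonnegative, locally Lipschitz and nonincreasing on $(1,\infty)$. For almost every $u>1$ with $D(u)>0$,*

$$
\rho(u)\le-\frac{D'(u)}{D(u)}.
$$

*If A3 holds and no $y\in\mathcal Y$ has $a_i(y)=0$ for all $i$, then*

$$
\int_2^U\rho(u)\,du\le(p-1)\ln U+O(1).
$$

*Proof.* **Step I: what ALSO-X# gains.** Fix $d$. For $x=(y,s)$, put

$$
M_x=\max_i\frac{Z_i(y)-s_i}{d_i},\qquad W_x=c^\top y+h^\top s+M_x .
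$$

Replacing $s$ by $s+\alpha d$ raises the cost by $\alpha$ and leaves $W_x$ unchanged. Hence $\tau_d(u)=\min_x\mathrm{CVaR}_{1-\varepsilon}(W_x)$. The minimum is attained at some $\hat x$, because the objective is continuous and is coercive in $s$ on $\{h^\top s=0\}$.

Let $\hat\beta=\mathrm{VaR}_{1-\varepsilon}(W_{\hat x})$. Shift $\hat x$ along $d$ until its cost is $t$. The result minimizes $\mathrm{CVaR}_{1-\varepsilon}(M_x)$ within budget $t$, and it is feasible if $t\ge\hat\beta$. Lemma 1 gives $\bar v(u)\le\bar v_d(u)\le\hat\beta$. For $\delta>0$, it follows that

$$
\begin{aligned}
\tau(u+\delta)&\le\hat\beta+e^{u+\delta}\,\mathbb E(W_{\hat x}-\hat\beta)_+\\
&=\tau_d(u)+(e^\delta-1)\big(\tau_d(u)-\hat\beta\big)\\
&\le\tau_d(u)+(e^\delta-1)\big(\tau_d(u)-\bar v(u)\big).
\end{aligned}
$$

Taking the infimum over $d$ gives

$$
0\le\tau(u+\delta)-\tau(u)\le(e^\delta-1)\big(\tau(u)-\bar v(u)\big).
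$$

The functions $\tau$ and $v^*$ are finite and monotone, and $\bar v\ge v^*$. So $\tau$ is locally Lipschitz on $(0,\infty)$, and $\bar v(u)\le\tau(u)-\tau'(u)$ almost everywhere.

**Step II: a lower bound.** Let $(y,s)$ be feasible at level $u>1$. Raise every $s_i$ by an arbitrarily small amount and apply Lemma 5. This gives $\tau(u')\le v^*(u)$ for all $u'<u-1$. By continuity, $\tau(u-1)\le v^*(u)$.

**Step III: telescoping.** Put $\Delta(u)=\tau(u)-\tau(u-1)$. Then $0\le D\le\Delta$, and almost everywhere

$$
0\le\bar v(u)-\tau(u-1)\le\Delta(u)-\tau'(u)=-D'(u).
$$

So $D$ is nonincreasing. Where $D>0$, Step II gives

$$
\rho(u)\le\frac{\bar v(u)-\tau(u-1)}{\Delta(u)}\le-\frac{D'(u)}{D(u)}.
$$

**Step IV: the rate.** The union bound and Lemma 3(i) give $\tau(u)\le v^*(u+1)\le Ku$ for $u\ge1$. Every feasible solution has $s_i\ge\mathrm{VaR}_{1-\varepsilon}(Z_i(y))$, so Lemma 3(ii) gives $\tau(u)\ge u^{1/p}/K-K$. Hence $\tau(U'-1)-\tau(U)\ge U$ for $U'=K'U^p$ with a suitable constant $K'$. Therefore

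$$
U'D(U)\ge\int_U^{U'}D(u)\,du=\int_0^1\Big(\int_{U'-\alpha}^{U'}\tau-\int_{U-\alpha}^{U}\tau\Big)d\alpha\ge\frac U2 .
$$

Thus $D(U)\ge U^{1-p}/(2K')$. Step III gives $\int_2^U\rho\le\ln(D(2)/D(U))$, which completes the proof. □

The leading constant $p-1$ does not depend on the number of rows or on $\mathcal Y$. Finding the scaling is a nonconvex problem, and we make no claim about its complexity.

## 6 Extensions: Empirical References and Type $q$-Wasserstein Ambiguity Sets

We return to single DRCCPs. Both extensions rest on the fact that the proof of Theorem 1 tolerates small errors.

**Lemma 6.** *Suppose that A4 holds, $[u-1,u+3]\subseteq J$, $\delta\in(0,1]$, and*

$$
\ln\big(\Lambda(u+3)/\Lambda(u-1)\big)\le\delta/3.\tag{12}
$$

*Put $\eta=\delta/20$. If some $\hat x\in\mathcal X_t$ satisfies*

$$
Q_{\hat x}(u)>-\eta\sigma_{\hat x}(u),\qquad C_{\hat x}(u)-\eta\sigma_{\hat x}(u)\le C_x(u)+\eta\sigma_x(u+1)\quad\text{for all }x\in\mathcal X_t,\tag{13}
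$$

*then $t<\tau(u-1+\delta)$.*

*Proof.* Put $G=C_{\hat x}(u)-\eta\sigma_{\hat x}(u)$. Then $G>(1-2\eta)\sigma_{\hat x}(u)\ge0$. If $t\ge\tau(u+\eta)$, then (3) and (13) with $x=x_{u+\eta}$ give $G\le0$, which is impossible.

So if the conclusion fails, then $t=\tau(w)$ with $w=u-1+\ell$ and $\delta\le\ell\le1+\eta$. Taking $x=x_w$ in (13) gives $G\le(1-\ell+\eta)\sigma_w$. For $w'=w+2$, inequality (3) gives

$$
C_{\hat x}(w')\le G+(1+\ell+\eta)\sigma_{\hat x}(u)\le\frac{(2+\ell)G}{1-2\eta}.
$$

Now (10) and $\eta\le\ell/20$ yield

$$
\frac{\Lambda(w)}{\Lambda(w')}\le\frac{(1+\ell/2)(1-0.95\ell)}{1-0.1\ell}\le1-0.35\ell .
$$

This contradicts (12). □

### 6.1 Empirical Reference Distributions

**Proposition 2.** *Fix $u$ and $\delta$ satisfying the hypotheses of Lemma 6. Run ALSO-X# with the empirical distribution of $N$ independent samples of $\tilde\zeta$ as its reference. Almost surely, for all large $N$, every budget $t\ge v^*(u+\delta)$ is accepted, and the resulting decisions are feasible for the original problem at level $u-\delta$.*

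*Proof.* Write $Q^N_x$ and $C^N_x$ for the empirical quantities. Fix $s\in(0,\delta]$. By the Glivenko–Cantelli theorem for halfspaces, eventually

$$
Q_x(u-s)\le Q^N_x(u)\le Q_x(u+s)\le Q_x(u)+Ks|a(x)|\qquad\text{for all }x.
$$

The first inequality proves the feasibility claim. Also, $|C_x^N(u)-C_x(u)|\le e^u|a(x)|\,\omega_N$, where $\omega_N$ is the type 1 Wasserstein distance between the empirical and true distributions. This distance tends to zero almost surely.

On the unit sphere, $\sigma_a(u+1)\ge C_a(u+2)-C_a(u+1)$, and the right side is positive and continuous. Hence, for small $s$ and large $N$, both errors above are at most $\eta\sigma_x(u+1)$ for all $x$.

If $t\ge t_0$ is rejected, Lemma 1 gives a minimizer $\hat x$ of $C_x^N(u)$ over $\mathcal X_t$ with $Q^N_{\hat x}(u)>0$. It satisfies (13), so $t<\tau(u-1+\delta)\le v^*(u+\delta)$. □

### 6.2 Type $q$-Wasserstein Ambiguity Sets

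Let $q\in[1,\infty)$ and $\theta>0$. In this subsection, $Z_x,Q_x,C_x,\sigma_x,\tau,v^*$ and $\Lambda$ refer to radius zero, while $v_q^*$ and $\bar v_q$ refer to the type $q$ problem. Put $\gamma=\theta e^{u/q}$ and $\nu_x=\|a(x)\|_*$.

We use two formulas from [11, Appendix B]; see also [18]. They are stated there for sub-Gaussian references, but the underlying duality [3, 8] needs only finite moments. First, $x$ is feasible if and only if

$$
Q_x(u)\le0\quad\text{and}\quad\int_0^\infty\big(-Q_x(u+s)\big)_+^q\,e^{-s}ds\ge(\gamma\nu_x)^q.\tag{14}
$$

Second, the lower-level problem is

$$
\min_{x\in\mathcal X_t,\ \mu\ge0,\ \beta\le0}\ \varepsilon\beta+\mu\theta^q+\mathbb E\big(Z_x+P(x,\mu)-\beta\big)_+,
$$

where $P\ge0$ is an explicit function with $\min_{\mu\ge0}\{\mu\theta^q+\varepsilon P(x,\mu)\}=\varepsilon\gamma\nu_x$.

**Theorem 4.** *Suppose that the instance with radius zero satisfies the hypotheses of Corollary 1. There is a constant $K$, independent of $q$, $\theta$, $\delta\in(0,1]$ and $U\ge2$, such that*

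$$
\bar v_q(u)\le v_q^*(u+\delta)\qquad\text{for all }u\in[k,k+1]
$$

*holds for all but at most $K\big(\delta^{-1}\ln U+q\ln(qU/\delta)\big)$ integers $k\in[1,U]$.*

*Proof.* **Step I: rejected budgets.** By (14), feasibility implies $Q_x(u)+\gamma\nu_x\le0$. By Jensen's inequality, $C_x(u)+\gamma\nu_x\le0$ implies feasibility.

We claim that if $t\ge t_0$ is rejected, then some minimizer $\hat x$ of $C_x(u)+\gamma\nu_x$ over $\mathcal X_t$ is infeasible. Take any minimizer $x$, and suppose that it is feasible. For the optimal $\mu$ we have $P(x,\mu)\le\gamma\nu_x$, so $\beta=Q_x(u)+P(x,\mu)\le0$. This triple attains $\varepsilon(C_x(u)+\gamma\nu_x)$, which is the optimal value without the sign constraint. Hence every lower-level solution minimizes $C_x(u)+\gamma\nu_x$, and one of them is infeasible.

By Lemma 3, there is an $L=KU^p\ge1$ such that, for $1\le u\le U+2$, all $s\ge0$ and all $x$,

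$$
\nu_x/L\le\sigma_x(u)\le L\nu_x,\qquad Q_x(u+s)-Q_x(u)\le sL\nu_x .
$$

**Step II: the case $\gamma\ge qL/\delta$.** If $x$ is feasible at level $u+\delta$, then $Q_x(u)+\gamma e^{\delta/q}\nu_x\le0$. Hence

$$
C_x(u)+\gamma\nu_x\le\sigma_x(u)-\gamma\nu_x\delta/q\le0 .
$$

By Step I, every budget $t\ge c^\top x$ is accepted. So $\bar v_q(u)\le v_q^*(u+\delta)$.

**Step III: the case $\gamma\le\eta^2/(8L^3)$, where $\eta=\delta/20$.** Suppose that $Q_x(u)\le-\eta\sigma_x(u)$. Then $Q_x(u+s)\le-\eta\nu_x/(2L)$ for $0\le s\le\eta/(2L^2)$. Therefore

$$
\int_0^\infty\big(-Q_x(u+s)\big)_+e^{-s}ds\ge\frac{\eta^2\nu_x}{8L^3}\ge\gamma\nu_x,
$$

and $x$ is feasible. So the decision $\hat x$ of Step I satisfies the first condition in (13). It satisfies the second because $\gamma\nu_x\le\eta\sigma_x(u+1)$ for all $x$.

If $\tau\equiv t_0$, the first paragraph of the proof of Lemma 6 shows that no $t\ge t_0$ is rejected. Otherwise, by the proof of Corollary 1, the hypotheses of Lemma 6 hold outside $O(\delta^{-1}\ln U)$ unit intervals. Where they hold,

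$$
\bar v_q(u)\le\tau(u-1+\delta)\le v^*(u+\delta)\le v^*_q(u+\delta).
$$

**Step IV: the remaining levels.** Since $\gamma=\theta e^{u/q}$, the levels covered by neither case lie in one interval of length $q\ln(3200\,qL^4/\delta^3)=O(q\ln(qU/\delta))$. □

Theorem 4 bounds the loss in risk. It does not bound the residual share for finite $q$.

## 7 Conclusion

For single DRCCPs with log-concave uncertainty and nondegenerate Lagrange multipliers, any loss of ALSO-X# forces a monotone index to increase. Under polynomial growth conditions the index rises slowly, so ALSO-X# closes almost all of the CVaR gap outside a vanishing fraction of levels. The resulting rate is tight in order. Similar bounds hold for nonconvex sets on average over the right-hand side, and for scaled joint problems with purchasable capacities.

The constants in Theorem 1 are not optimized, and (8) is informative only when $R<e^{1/6}$. It remains open whether an analogue of Theorem 1 holds for scaled joint DRCCPs over a general convex set.

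## References

1. S. Ahmed, J. Luedtke, Y. Song, W. Xie. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Math. Program.* 162, 2017.
2. J. Blanchet, J. Jorritsma, B. Zwart. Optimization under rare events: scaling laws for linear chance-constrained programs. arXiv:2407.11825.
3. J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.
4. R. Chen, N. Jiang. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957.
5. W. Chen, M. Sim, J. Sun, C.-P. Teo. From CVaR to uncertainty set: implications in joint chance-constrained optimization. *Oper. Res.* 58, 2010.
6. Z. Chen, D. Kuhn, W. Wiesemann. On approximations of data-driven chance constrained programs over Wasserstein balls. arXiv:2206.00231.
7. A. Deo, K. Murthy. The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728.
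8. R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023.
9. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
10. N. Jiang, W. Xie. ALSO-X and ALSO-X+: better convex approximations for chance constrained programs. *Oper. Res.* 70, 2022.
11. N. Jiang, W. Xie. ALSO-X#: better convex approximations for distributionally robust chance constrained programs. arXiv:2302.01737.
12. C. Lagoa, X. Li, M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.* 15, 2005.
13. H. Li, R. Wang. PELVE: probability equivalent level of VaR and ES. *J. Econometrics* 234, 2023.
14. A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17, 2006.
15. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
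16. R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 2002.
17. Y. Wang, N. Jiang, H. Shen. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.
18. W. Xie. On distributionally robust chance constrained programs with Wasserstein distance. *Math. Program.* 186, 2021.
19. S. Zymler, D. Kuhn, B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Math. Program.* 137, 2013.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

(i) Since $|a^\top\tilde\zeta|\le|\tilde\zeta|$, the quantiles $Q_a(1/2)$ and $Q_a(1)$ are bounded uniformly in $a$. By concavity, the slope of $Q_a$ on $[1,\infty)$ is at most $2(Q_a(1)-Q_a(1/2))$. The other two bounds follow from

$$
\sigma_a(u)=\int_0^\infty\big(Q_a(u+s)-Q_a(u)\big)e^{-s}ds .
$$

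(ii) For $z\ge0$, the unit ball centered at $(z+1)a$ lies in $\{\zeta:a^\top\zeta\ge z\}$. By A3, $\mathbb P\{a^\top\tilde\zeta\ge z\}\ge\exp(-K(z+2)^p)$. Together with the uniform bound on $Q_a(1)$, this gives the bound on $Q_a$. Consequently $C_a(u')-C_a(u)\ge u$ for $u'=K'u^p$ with a suitable constant $K'$. Inequality (3) then gives $\sigma_a(u)\ge u/u'$. □

### A.2 Proof of Lemma 5

Let $Z'$ be $Z$ plus independent centered Gaussian noise with covariance $\eta^2$ times the identity. Then $Z'$ has a positive log-concave density [15]. The set $\{z:\max_iz_i\ge0\}$ is closed, so for small $\eta$ we have $\pi:=\mathbb P\{\max_iZ_i'\ge0\}<\varepsilon/e$. Put

$$
\kappa=\frac{\varepsilon-e\pi}{I},\qquad\Phi(w)=\mathbb E\big(1+\max_iw_iZ_i'\big)_+ .
$$

Since $\Phi(w)\ge\max_iw_i\,\mathbb E(Z_i')_+$, the function $\Phi(w)-\kappa\sum_i\ln w_i$ has a minimizer $w$ in the open positive orthant. Consider the convex cells

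$$
A_i=\{z:\ w_iz_i\ge-1,\ w_iz_i\ge w_jz_j\text{ for all }j\}.
$$

Their boundaries have probability zero, so $\Phi$ is differentiable at $w$. Stationarity gives $\mathbb E[w_iZ_i'\,;\,Z'\in A_i]=\kappa$ for every $i$.

Conditionally on $Z'\in A_i$, the variable $Z_i'$ is therefore log-concave with positive mean. A variable with a log-concave density exceeds its mean with probability at least $1/e$. This is Grünbaum's inequality, and it follows from (4) by letting $u\downarrow1$. Hence $\mathbb P\{Z'\in A_i\}\le e\,\mathbb P\{Z'\in A_i,\ Z_i'>0\}$. Summing over the cells,

$$
\Phi(w)=\sum_i\mathbb P\{Z'\in A_i\}+I\kappa\le e\pi+I\kappa=\varepsilon .
$$

By Jensen's inequality, $\mathbb E(1+\max_iw_iZ_i)_+\le\Phi(w)\le\varepsilon$. Taking $d_i=1/w_i$, and $\beta=-1$ in the definition of CVaR, proves the lemma. □
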